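\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Top{Top}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\scg}{\sigma_{\rm cg}}
\newcommand{\lcg}{\lambda_{\rm cg}}

\title{The Price of Pruning -- A Short Proof and a Correction\\
for AC/DC with Compressed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for alternating sparse training come from the theory of iterative
hard thresholding. Nittala, Gadhikar, Jacobs and Burkholz state that this
method converges linearly with compressed gradients under a concentrated
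Polyak--{\L}ojasiewicz condition. We replace their analysis, including the
projection argument that it imports, by one elementary inequality for the
largest pruned weight. The argument also reveals that the theorem is false as
printed. A convex quadratic satisfies all its hypotheses and traps the
algorithm, and the error terms carry the wrong power of the smoothness constant
$\beta$. We therefore prove a corrected theorem. Under the original hypotheses,
the rate holds up to a pruning term that cannot be omitted. This term disappears
under quadratic growth at the iterates, which is automatic if the minimizer is
unique. For $\beta\ge1$ we then obtain the entire printed conclusion, with
explicit constants and a faster rate.
\end{abstract}

\section{Introduction}

Many sparse training methods alternate gradient updates with magnitude pruning.
Their basic model is iterative hard thresholding (IHT) \cite{blumensath}, which
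keeps the $k$ largest weights after every step. Peste et al.\ \cite{peste}
analyze stochastic IHT under a concentrated Polyak--{\L}ojasiewicz (CPL)
condition to motivate the AC/DC algorithm. The main convergence result of
Nittala et al.\ \cite[Theorems 2.2 and B.6]{nittala} extends this analysis to
gradients restricted to the current mask and $q$ further coordinates. Their
proof takes its central step from \cite{peste}, which in turn builds on the
support decompositions of Jain et al.\ \cite{jain}. We ask: How much about hard
thresholding does such a proof need to know?

It needs only that the kept entries are at least as large as the pruned ones.
We compare the IHT step with an unpruned step on the current mask and the
$k^\star$ best gradient coordinates. The latter exceeds the budget by at most
$k^\star$ entries. Pruning therefore costs at most $k^\star\tau^2$ in squared
norm, where $\tau$ is the largest pruned magnitude. We never have to track
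which coordinates enter or leave the mask.
This gives three results:
\begin{itemize}
\item We prove a convergence bound under the hypotheses of \cite{nittala} alone,
with an explicit term for the cost of pruning. The proof invokes no earlier
result.
\item We remove this term under quadratic growth at the iterates, with the same
step size and the same order of sparsity as in \cite{nittala}.
\item We show by counterexamples that the printed statement needs both an
additional hypothesis and a different dependence on $\beta$. It cannot be proved
verbatim, and we do not claim to do so.
\end{itemize}

\subsection{Related work}

\paragraph{Support decompositions.}
Jain et al.\ \cite{jain} prove linear convergence of IHT under restricted strong
convexity (RSC). They combine a strengthened projection lemma with gradient
estimates on intersections and differences of the old, new and optimal supports.
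Peste et al.\ \cite{peste} carry this approach to stochastic gradients and CPL.
Theirs is the closest earlier analysis. We retain from this line of work the
completion of the square, and the idea of measuring progress on the current
support enlarged by $k^\star$ coordinates. We use neither the projection lemma
nor the decomposition.

\paragraph{Relative concavity.}
The simplest earlier IHT analyses known to us for arbitrary condition numbers are
those of Liu and Barber \cite{liu} and de Vazelhes et al.\ \cite{vazelhes}. They
first bound the relative concavity of hard thresholding, or derive a three-point
inequality from that bound. They then apply RSC between the iterate and a sparse
comparator, an inequality that CPL does not supply. Our proof needs neither step.
Counting retained entries against the thresholding level, as we do in
\eqref{eq:count}, is an idea from \cite{liu}.

\paragraph{Quadratic growth and stalling.}
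The Polyak--{\L}ojasiewicz (PL) inequality implies quadratic growth away from the
\emph{set} of minimizers \cite{karimi}. We use this known fact only to discuss
our additional assumption, and include its proof by Ekeland's method
\cite{ekeland,liao}. Suboptimal fixed points of IHT are known under RSC when $k$
is too small relative to the condition number \cite{liu,axiotis}. Under CPL, we
find them for every $k$ at condition number two.

\section{Theory: Convergence through the largest pruned weight}
\label{sec:theory}

We first fix the algorithm and the hypotheses of \cite{nittala}, and then state
the corrected theorem.

\paragraph{Notation and updates.}
Let $P_A$ be the projection onto a coordinate set $A$, and write $v_A=P_Av$.
The set $\Top_s(v)$ indexes the $s$ entries of $v$ of largest magnitude, or all
entries if there are fewer. Any rule may break ties. Put
$T_s(v)=P_{\Top_s(v)}v$.
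Start from a $k$-sparse $\theta_0\in\R^N$. Given a stochastic gradient $g_t$, let
\[
 S_t=\supp(\theta_t),\qquad A_t=S_t\cup G_t,\qquad h_t=P_{A_t}g_t,
\]
where $G_t$ indexes the $q$ entries of $g_t$ of largest magnitude outside $S_t$.
With $\eta=1/(2\beta)$, the update and its largest pruned magnitude are
\[
 z_t=\theta_t-\eta h_t,\qquad
 \theta_{t+1}=T_k(z_t),\qquad
 \tau_t=\|z_t-\theta_{t+1}\|_\infty .
\]

\paragraph{The original hypotheses.}
Let $\beta>\alpha>0$ and $k,k^\star\ge1$.

\begin{assumption}[Sparse optimum, restricted smoothness and CPL]
\label{ass:f}
The differentiable function $f:\R^N\to\R$ attains its minimum at a
$k^\star$-sparse point $\theta^\star$. For all $\theta$ and all
$(2k+q+3k^\star)$-sparse $\delta$,
\begin{align}
 f(\theta+\delta)&\le f(\theta)+\langle\nabla f(\theta),\delta\rangle
   +\tfrac\beta2\|\delta\|_2^2, \label{eq:smooth}\\
 \|T_{k^\star}(\nabla f(\theta))\|_2^2
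   &\ge2\alpha\bigl(f(\theta)-f(\theta^\star)\bigr). \label{eq:cpl}
\end{align}
\end{assumption}

Write $\Delta_t=f(\theta_t)-f(\theta^\star)$. In \cite{nittala}, the gradient
error is assumed bounded on every set of at most $2k+q+3k^\star$ coordinates that
the analysis uses. We use a single set, of size at most $k+q+k^\star$:
\[
 U_t=A_t\cup B_t,\qquad B_t=\Top_{k^\star}(\nabla f(\theta_t)).
\]

\begin{assumption}[Compressed-gradient accuracy]
\label{ass:h}
There are $\scg^2,\rho\ge0$ such that the error
$\xi_t=\|(h_t-\nabla f(\theta_t))_{U_t}\|_2$ obeys
$\E[\xi_t^2\mid\theta_t]\le\scg^2+\rho\Delta_t$ for all $t$.
\end{assumption}

The claim of \cite{nittala} is that, for universal constants $C_0,C_1>0$, these
assumptions and $k\ge C_0k^\star(\beta/\alpha)^2$ imply
\begin{equation}
\label{eq:printed}
 \E\Delta_T\le(1-\lcg)^T\Delta_0+\frac{C_1\beta\scg^2}{\lcg}
 \qquad\text{whenever}\qquad
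 \lcg=\frac{\alpha}{32\beta}-C_1\beta\rho>0 .
\end{equation}

\paragraph{The corrected theorem.}
Nothing in these assumptions prevents large, useless weights from filling the
mask. The next assumption does so. The natural choice in it is
$u_t=\theta^\star$.

\begin{assumption}[Quadratic growth at the iterates]
\label{ass:growth}
Almost surely, for each $t\ge1$ there is a $k^\star$-sparse vector $u_t$ with
$\frac\alpha2\|\theta_t-u_t\|_2^2\le\Delta_t$.
\end{assumption}

\begin{theorem}[Convergence with compressed gradients, corrected]
\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:h} hold, and suppose that
$\lambda=\alpha/(8\beta)-\rho/\beta$ is positive.
\begin{enumerate}
\item \textbf{Original hypotheses.} For every $k$ and $T$,
\[
 \E\Delta_T\le(1-\lambda)^T\Delta_0+\frac{\scg^2}{\beta\lambda}
 +\beta k^\star\sum_{t=0}^{T-1}(1-\lambda)^{T-1-t}\,\E\tau_t^2 .
\]
\item \textbf{With quadratic growth.} If also $k\ge17k^\star(\beta/\alpha)^2$ and
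Assumption~\ref{ass:growth} holds, then
\[
 \E\Delta_T\le(1-\lambda)^T\Delta_0+\frac{\scg^2}{\beta\lambda}.
\]
In particular, $\E\Delta_T\le\varepsilon+\scg^2/(\beta\lambda)$ once
$T\ge\lambda^{-1}\log(\Delta_0/\varepsilon)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:convergence} contains the proof. If $\beta\ge1$ and $C_1=1$,
then $\lambda\ge\lcg$ and $1/\beta\le\beta$. Part~2 thus gives
\eqref{eq:printed} with $C_0=17$ and $C_1=1$, and it allows $8$ in place of $32$.

Assumption~\ref{ass:growth} follows from CPL whenever each iterate has a
$k^\star$-sparse nearest minimizer. It is therefore no extra requirement if
\cite{nittala} is read as assuming that $\theta^\star$ is the only minimizer, or
that all minimizers are $k^\star$-sparse. We avoid assuming uniqueness because,
together with the other hypotheses, it forces $N\le k$, so that nothing is ever
pruned. Our proof also covers RSC objectives in any dimension.
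Appendix~\ref{app:verify} proves these three statements.

\paragraph{Scope.}
The other theorem in the main text of \cite{nittala}, Theorem~2.3, describes
saddle-to-saddle dynamics. Its quantitative assertions restate its assumptions,
in one case through the identity
$\|P_Av\|_2^2=\|v\|_2^2-\|(I-P_A)v\|_2^2$. We do not treat it further.

\section{The Limits of the Printed Statement: Diagnosis}
\label{sec:diagnosis}

Theorem~\ref{thm:main} departs from \eqref{eq:printed} in two ways. We now show
that each departure answers an actual failure. The proofs are in
Appendix~\ref{app:limits}.

\paragraph{Useless weights can block the mask.}
Let $e_i$ be the standard basis vectors, and take
$f(\theta)=\frac12(\langle e_{k+1},\theta\rangle-1)^2$ with exact gradients and
any $q\ge1$. Assumptions~\ref{ass:f} and~\ref{ass:h} hold with $k^\star=1$,
$\alpha=1$, $\beta=2$ and $\scg=\rho=0$. From $\theta_0=e_1+\dots+e_k$ we get
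$z_0=\theta_0+\frac14e_{k+1}$, so $\theta_1=\theta_0$. Hence
$\Delta_t=\frac12$ forever, however large $k$ is. Starting at zero does not cure
the problem.

\begin{proposition}[Stalling from zero]
\label{prop:stall}
For every $k\ge2$ there is a convex quadratic for which
Assumptions~\ref{ass:f} and~\ref{ass:h} hold with $k^\star=2$, $\alpha=1$,
$\beta=2$, $q=k+1$ and $\scg=\rho=0$, but the run from $\theta_0=0$ has
$\Delta_t\ge1/(8(k-1))$ for all $t$.
\end{proposition}

Thus \eqref{eq:printed} fails for every choice of $C_0$ and $C_1$. Compression
discards nothing in these examples. They therefore also apply to the statement of
\cite[Theorem~1]{peste}, with the norm in its CPL condition squared as in
\eqref{eq:cpl}.

\paragraph{Pruning is the only obstruction.}
Part~1 of Theorem~\ref{thm:main} has a converse.

\begin{proposition}[Exact criterion]
\label{prop:converse}
Under Assumptions~\ref{ass:f} and~\ref{ass:h} with $\scg=0$ and $\lambda>0$, we
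have $\E\Delta_t\to0$ if and only if $\E\tau_t^2\to0$.
\end{proposition}

\paragraph{Gradient errors scale with $1/\beta$.}
Multiplying $f$, $g_t$, $\alpha$ and $\beta$ by $c>0$ preserves the iterates. It
multiplies $\Delta_t$ by $c$, but $\beta\scg^2$ by $c^3$. This explains the second
failure, which persists under quadratic growth.

\begin{proposition}[Noise floor]
\label{prop:noise}
For all $\beta>0$ and $k,q\ge1$ there is an instance satisfying
Assumptions~\ref{ass:f}--\ref{ass:growth} with $k^\star=1$, $\alpha=\beta/2$,
$\scg=1$ and $\rho=0$, such that $\E\Delta_t\ge1/(16\beta)$ for all $t$.
\end{proposition}

Here \eqref{eq:printed} predicts the floor $64C_1\beta$, which is false for small
$\beta$. Our floor $16/\beta$ has the correct order.

\section{Conclusion}

One comparison with an unpruned step, followed by one count of retained weights,
suffices to analyze IHT with compressed gradients. The argument separates the
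roles of the hypotheses. CPL provides a few coordinates on which the loss can
decrease, and quadratic growth ensures that the mask has room for them. The
statement in \cite{nittala} omits the second requirement. With it, and with the
correct power of $\beta$, the claimed convergence holds.

\appendix

\section{Convergence theory}
\label{app:convergence}

We bound one step for each realization of the gradient, and take expectations
only at the end.

\begin{lemma}[One-step bound]
\label{lem:step}
Under Assumption~\ref{ass:f},
\[
 \Delta_{t+1}\le\Bigl(1-\frac{\alpha}{4\beta}\Bigr)\Delta_t
 +\frac{3\xi_t^2}{4\beta}+\beta k^\star\tau_t^2 .
\]
\end{lemma}

\begin{proof}
Put $d=\theta_{t+1}-\theta_t$ and $V=S_t\cup B_t$, and drop the index $t$ from
$z,h,\tau,\xi$. Since $|V|\le k+k^\star$, and all entries of $z$ beyond the $k$
largest have magnitude at most $\tau$,
\[
 \|z_V\|_2^2\le\|T_k(z)\|_2^2+k^\star\tau^2,
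 \qquad\text{that is,}\qquad
 \|T_k(z)-z\|_2^2\le\|z_{V^c}\|_2^2+k^\star\tau^2 .
\]
Substitute $T_k(z)-z=d+\eta h$ and $z_{V^c}=-\eta h_{V^c}$, expand the square, and
multiply by $\beta=1/(2\eta)$:
\begin{equation}
\label{eq:compare}
 \langle h,d\rangle+\beta\|d\|_2^2
 \le-\frac{\|h_V\|_2^2}{4\beta}+\beta k^\star\tau^2 .
\end{equation}
The vector $d$ is $2k$-sparse and supported in $A_t\subseteq U_t$. So
\eqref{eq:smooth} gives
\begin{equation}
\label{eq:descent}
 \Delta_{t+1}-\Delta_t
 \le\langle h,d\rangle+\xi\|d\|_2+\frac\beta2\|d\|_2^2
 \le\langle h,d\rangle+\beta\|d\|_2^2+\frac{\xi^2}{2\beta}.
\end{equation}
Finally, $B_t\subseteq V\subseteq U_t$, so \eqref{eq:cpl} gives
\begin{equation}
\label{eq:signal}
 \alpha\Delta_t\le\tfrac12\|(\nabla f(\theta_t))_V\|_2^2\le\|h_V\|_2^2+\xi^2 .
\end{equation}
Add \eqref{eq:compare}, \eqref{eq:descent}, and $1/(4\beta)$ times
\eqref{eq:signal}.
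\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:step} and Assumption~\ref{ass:h} give
\begin{equation}
\label{eq:recursion}
 \E\Delta_{t+1}\le(1-\lambda)\E\Delta_t+\scg^2/\beta+\beta k^\star\E\tau_t^2 .
\end{equation}
Iterating, with $\sum_{j\ge0}(1-\lambda)^j=1/\lambda$, proves Part~1.

For Part~2, let $\gamma=\alpha/(8\beta)<1/8$. If $\tau_t>0$, then $\theta_{t+1}$
has $k$ entries of magnitude at least $\tau_t$, and $u_{t+1}$ vanishes on at least
$k-k^\star$ of them. In all cases, therefore,
\begin{equation}
\label{eq:count}
 (k-k^\star)\tau_t^2\le\|\theta_{t+1}-u_{t+1}\|_2^2\le2\Delta_{t+1}/\alpha .
\end{equation}
As $k-k^\star\ge16k^\star(\beta/\alpha)^2$, this yields
$\beta k^\star\tau_t^2\le\gamma\Delta_{t+1}$. Lemma~\ref{lem:step} now gives
\[
 \Delta_{t+1}\le\frac{1-2\gamma}{1-\gamma}\,\Delta_t
 +\frac{3\xi_t^2}{4\beta(1-\gamma)}
 \le(1-\gamma)\Delta_t+\frac{\xi_t^2}{\beta}.
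\]
Taking expectations gives \eqref{eq:recursion} without its last term, and we
iterate as before. The iteration count follows from
$(1-\lambda)^T\le e^{-\lambda T}$.
\end{proof}

\subsection{Verifying the growth assumption}
\label{app:verify}

The proof of Theorem~\ref{thm:main} is complete. To see when Part~2 applies, we
recall that PL implies quadratic growth \cite{karimi,liao}. Let $X^\star$ be the
closed set of all global minimizers of $f$, and let $f^\star=f(\theta^\star)$.

\begin{lemma}[PL implies quadratic growth]
\label{lem:pl}
Let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $\mu>0$. If
$\|\nabla f\|_*^2\ge2\mu(f-f^\star)$ everywhere, then
$\frac\mu2\min_{u\in X^\star}\|\theta-u\|^2\le f(\theta)-f^\star$ for all
$\theta$.
\end{lemma}

\begin{proof}
Put $\phi=\sqrt{f-f^\star}$ and fix $0<c<\sqrt{\mu/2}$. The continuous coercive
function $v\mapsto\phi(v)+c\|v-\theta\|$ has a minimizer $u$. By the triangle
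inequality, $\phi(v)\ge\phi(u)-c\|v-u\|$ for all $v$. If $\phi(u)>0$, this implies
\[
 c\ge\|\nabla\phi(u)\|_*=\frac{\|\nabla f(u)\|_*}{2\phi(u)}\ge\sqrt{\mu/2},
\]
a contradiction. Hence $u\in X^\star$, and comparing $u$ with $\theta$ gives
$c\|u-\theta\|\le\phi(\theta)$. Let $c$ increase to $\sqrt{\mu/2}$.
\end{proof}

\begin{proposition}[Sparse or unique minimizers]
Let Assumption~\ref{ass:f} hold. If each iterate has a $k^\star$-sparse Euclidean
nearest point in $X^\star$, then Assumption~\ref{ass:growth} holds. If
$X^\star=\{\theta^\star\}$ and $k\ge k^\star\beta/\alpha$, then moreover
$N\le k^\star\beta/\alpha\le k$.
\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:pl} with the Euclidean norm and $\mu=\alpha$.
For the second, \eqref{eq:cpl} gives
$\|\nabla f\|_\infty^2\ge2(\alpha/k^\star)(f-f^\star)$, so the lemma applies with
the $\ell_1$ norm. Let $m=\min(N,2k)$ and
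$\theta=\theta^\star+e_1+\dots+e_m$. The lemma and \eqref{eq:smooth} at
$\theta^\star$ give
\[
 \frac{\alpha m^2}{2k^\star}\le f(\theta)-f^\star\le\frac{\beta m}{2}.
\]
Thus $m\le k^\star\beta/\alpha<2k$, and so $m=N$.
\end{proof}

\begin{proposition}[Restricted strong convexity]
Suppose that $k\ge k^\star$ and
$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|_2^2$ for all
$k$-sparse $x,y$. Then Assumption~\ref{ass:growth} holds, and
Theorem~\ref{thm:main} remains true without \eqref{eq:cpl} if $B_t$ is replaced
by $\supp(\theta^\star)$.
\end{proposition}

\begin{proof}
Taking $(x,y)=(\theta^\star,\theta_t)$ gives Assumption~\ref{ass:growth} with
$u_t=\theta^\star$. Now take $(x,y)=(\theta_t,\theta^\star)$. The difference
$y-x$ is supported in $V=S_t\cup\supp(\theta^\star)$, so completing the square
gives $\Delta_t\le\|(\nabla f(\theta_t))_V\|_2^2/(2\alpha)$. This is the first
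inequality of \eqref{eq:signal}, the only place where the proof used
\eqref{eq:cpl}.
\end{proof}

\section{Counterexamples and the converse}
\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Take $N=2k+1$, $b=(k-1)^{-1/2}\le1$ and $a=e_1+b(e_2+\dots+e_k)$, so that
$\|a\|_2^2=2$. Let
\[
 f(\theta)=\tfrac12\bigl(\langle a,\theta\rangle-1\bigr)^2
 +\tfrac12\bigl(\langle e_{k+1},\theta\rangle-b/2\bigr)^2,
 \qquad g_t=\nabla f(\theta_t).
\]
The function vanishes at $\theta^\star=e_1+\frac b2e_{k+1}$. Its Hessian has
eigenvalues $2$, $1$ and $0$, which gives \eqref{eq:smooth}. Coordinates $1$ and
$k+1$ of the gradient equal the two residuals, so
$\|T_2(\nabla f)\|_2^2\ge2f$. The gradient has at most $q=k+1$ nonzero entries,
so $h_t=\nabla f(\theta_t)$.

Suppose that $\theta_t=ca$ with $c\ge0$, as is true for $t=0$. Since $\eta=1/4$,
\[
 z_t=\Bigl(\frac c2+\frac14\Bigr)a+\frac b8e_{k+1}.
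\]
The first $k$ entries are at least $b/4$, so entry $k+1$ is pruned and
$\theta_{t+1}$ is again a nonnegative multiple of $a$. Thus coordinate $k+1$ is
always zero, and $\Delta_t\ge b^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
If $\tau_t>0$, then $z_t$ has $k+1$ entries of magnitude at least $\tau_t$. One of
them has an index $j\notin S_t$. Hence $\tau_t\le\eta|(h_t)_j|$ and $j\in A_t$.
Applying \eqref{eq:smooth} with $\delta=-\beta^{-1}\partial_jf(\theta_t)e_j$, and
using $f\ge f^\star$, gives $(\partial_jf(\theta_t))^2\le2\beta\Delta_t$. So in
all cases
\[
 \beta\tau_t^2\le\frac{4\beta\Delta_t+2\xi_t^2}{4\beta},
 \qquad\text{whence}\qquad
 \beta\,\E\tau_t^2\le\Bigl(1+\frac{\rho}{2\beta}\Bigr)\E\Delta_t .
\]
This proves one implication. Together with \eqref{eq:recursion}, it shows by
induction that all these expectations are finite. The other implication follows
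from Part~1 of Theorem~\ref{thm:main}, since the convolution of a null sequence
with a summable sequence tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Take $f(\theta)=\frac\beta4\langle e_1,\theta\rangle^2$, $\theta_0=e_1/\beta$ and
$g_t=\nabla f(\theta_t)+\zeta_te_1$, with independent uniform signs $\zeta_t$.
All iterates and gradients are multiples of $e_1$, so neither compression nor
pruning changes them. The three assumptions hold with $u_t=\theta^\star=0$ and
$\xi_t=1$. We have $\Delta_0=1/(4\beta)$ and
$\theta_{t+1}=\frac34\theta_t-\frac{\zeta_t}{2\beta}e_1$. Therefore
\[
 \E\Delta_{t+1}=\frac9{16}\E\Delta_t+\frac1{16\beta}\ge\frac1{16\beta}.
 \qedhere
\]
\end{proof}

\end{document}
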